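\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cobs}[1]{O^c_{#1}}
\newcommand{\mm}[1]{\mathcal{#1}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Second Moments of Observables Determine \\ Every Compact Metric Measure Space \\ Except Subsets of the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The observable covariance of a compact metric measure space $(X,d,\mu)$ records the covariance of each pair of centered 1-Lipschitz functions on $X$. We determine exactly how much information these second moments carry, with no other structure on the set of functions given. Unless $X$ is isometric to a subset of $\real$, every covariance-preserving bijection onto the centered observables of another space is induced, up to one global sign, by a measure-preserving isometry. A subset of $\real$ with more than one point is never determined: the spaces with the same covariance form an explicit one-parameter family. The reconstruction is stable, uniformly in dimension and cardinality. For spaces of bounded diameter that stay away from the line, a correspondence that nearly preserves covariances nearly preserves the joint law of any $k$ observables, up to a global sign. Consequently, under a diameter bound, convergence of observable covariances to that of a non-collinear space is equivalent to concentration in the sense of Gromov.
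\end{abstract}

\section{Introduction}

Networks, collections of shapes and many other datasets come with distances and a sampling distribution, but without coordinates. They are modeled as {\em metric measure spaces} $(X,d,\mu)$, or $mm$-spaces. Karacam, Mio and Okutan \cite{kmo} proposed to study such data through the second moments of {\em observables}, that is, of 1-Lipschitz functions $f \colon X \to \real$. Their {\em observable covariance} $\Sigma_\mu$ takes the place of the covariance matrix, and their principal observable analysis (POA) takes the place of principal component analysis. They proved that nearby $mm$-spaces have nearby covariances. The premise that observables collectively retain much of the shape of the data was supported by experiments. This paper solves the corresponding inverse problem: which $mm$-spaces have the same observable covariance?

A covariance matrix says little about a distribution on $\real^n$. The observable covariance, by contrast, nearly always says everything. Suppose that we are given the centered observables only as a set of labels, together with the covariance of each pair of labels. If $X$ does not embed isometrically in $\real$, these numbers determine $X$, $d$ and $\mu$. Up to a common sign and an automorphism of the space, they also determine which function each label stands for (Theorem \ref{T:main}). No assumption is made on dimension, connectedness, geodesics or atoms.

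The line is a true exception. For example, the uniform distribution on $[0,1]$ has the same observable covariance as the distribution with density $(3y)^{-3/2}$ on $[1/12,4/3]$, although even their diameters differ. We describe a one-parameter deformation of probability measures on $\real$ that preserves the covariance, and we show that it accounts for all coincidences (Theorem \ref{T:line}).

We also prove an inverse stability theorem whose modulus does not depend on dimension, covering numbers or sample size (Theorem \ref{T:uniform}). It says that, away from the line, the second moments of observables control all of their joint distributions. This identifies the notion of convergence that the covariance defines: it is Gromov's concentration of $mm$-spaces (Theorem \ref{T:conc}). On uniformly totally bounded families we obtain a converse to the heterogeneous stability theorem of \cite{kmo}.

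In geometric terms, the problem is to recover an $mm$-space from the congruence class of one convex set in Hilbert space. Neither the convex set nor the Hilbert norm is enough separately. The centered observables of any weighted tree with $n$ vertices form a linear image of the same cube, and an isometry of $L_2$ need not respect order or supports. This distinguishes second moments from $L_p$ norms with $p \ne 2$, whose linear isometries preserve disjointness \cite{lamperti}. Our starting point is that the faces of the convex set give rise to conditional expectations. From these we construct many sets $A$ such that the mean-zero functions supported in $A$ are carried onto the mean-zero functions supported in some set $A'$. A combinatorial argument then shows that these sets either determine the space or are intervals in a line.

Several earlier results are related. Gromov reconstructs an $mm$-space from the laws of all its random distance matrices \cite{gromov}, and M\'emoli and Needham study inverse problems for distance distributions \cite{mn}. Dos Santos, Mauri, Mio and Needham recover a measure on a known metric space from the laws of specified observables \cite{smmn}. In our problem, the space and the identity of the observables are both unknown. The metric space of 1-Lipschitz functions modulo constants is known to vary continuously under concentration and to provide compactness criteria \cite{gromov,shioya,gsv}. Theorem \ref{T:conc} is a converse to this continuity for the $L_2$ metric. Banach--Stone theorems for the Lipschitz norm alone hold under concavity or 3-connectivity hypotheses \cite{weaver,afgz,cdt}. Our combinatorial step adapts ideas from Whitney's line graph theorem \cite{whitney} and from the theory of weakly partitive families \cite{chm}. The exceptional role of $\real$ is reminiscent of Kloeckner's exotic isometries of the Wasserstein space of the line \cite{kloeckner}.

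\paragraph{Organization.} Section \ref{S:inv} states the classification. Section \ref{S:faces} constructs the sets described above, and Section \ref{S:rigid} uses them to prove the reconstruction theorem. Section \ref{S:line} treats subsets of the line. Section \ref{S:stab} proves the stability theorems, and Section \ref{S:summary} closes with a summary and open questions.

%---------------------------

\section{The Observable Covariance as an Invariant} \label{S:inv}

An $mm$-space $\mm{X}=(X,d,\mu)$ is a compact metric space with a Borel probability measure. We always assume that $\mu$ has full support, since the covariance only sees the support. An {\em isomorphism} is a measure-preserving bijective isometry. We call $\mm{X}$ {\em collinear} if $(X,d)$ is isometric to a subset of $\real$. As in \cite{kmo}, $O(X)$ is the set of 1-Lipschitz functions on $X$, $\cobs{\mu}$ is the subset of those with mean zero, and
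\[
\Sigma_\mu(f,g)=\int_X fg\,d\mu, \qquad f,g\in\cobs{\mu}.
\]

\begin{definition}
A {\em covariance equivalence} from $\mm{X}$ to $\mm{X}'=(X',d',\mu')$ is a bijection $T\colon\cobs{\mu}\to\cobs{\mu'}$ such that $\Sigma_{\mu'}(Tf,Tg)=\Sigma_\mu(f,g)$ for all $f,g\in\cobs{\mu}$.
\end{definition}

\begin{theorem} \label{T:main}
Let $T$ be a covariance equivalence from $\mm{X}$ to $\mm{X}'$. If $\mm{X}$ is not collinear, then there are an isomorphism $\tau\colon X'\to X$ and a sign $s\in\{1,-1\}$ such that
\[
Tf=s\,f\circ\tau \quad\text{for all } f\in\cobs{\mu}.
\]
\end{theorem}

To describe the remaining case, we identify a compactly supported probability measure $m$ on $\real$ with the $mm$-space carried by its support. Let $F$ be its distribution function. For $\lambda>0$, set
\begin{equation} \label{E:flow}
\omega=\frac{1-F+\lambda F}{\sqrt{\lambda}}, \qquad H(x)=\int_0^x\omega(t)\,dt, \qquad F_\lambda(H(x))=\frac{\lambda F(x)}{1-F(x)+\lambda F(x)}.
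\end{equation}
The map $H$ is an increasing bi-Lipschitz homeomorphism of $\real$, so $F_\lambda$ is the distribution function of a compactly supported probability measure $m_\lambda$.

\begin{theorem} \label{T:line}
An $mm$-space is covariance equivalent to $m$ if and only if it is isomorphic to $m_\lambda$ for some $\lambda>0$. If $m$ is not a point mass, each isomorphism class occurs for at most two values of $\lambda$.
\end{theorem}

Thus, an $mm$-space with more than one point is determined by its observable covariance if and only if it is not collinear. Up to translation, the example in the Introduction is the case $\lambda=4$ for the uniform distribution.

%---------------------------

\section{Faces and Matched Sets} \label{S:faces}

\subsection{Observable Systems}

Uniform stability requires a version of Theorem \ref{T:main} for limits of spaces of growing dimension, in which individual points are no longer available. We therefore work in the following setting, a variant of Weaver's measurable metric spaces \cite{weaver} and of the geometric data sets of \cite{hss}.

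\begin{definition}
An {\em observable system} is a probability space $(\Omega,\mm{F},\mu)$ together with a non-empty closed set $K\subseteq L_2(\mu)$ such that:
\begin{enumerate}
\item[(O1)] $\Phi(f_1,\dots,f_n)\in K$ whenever $f_1,\dots,f_n\in K$ and $\Phi\colon(\real^n,\|\cdot\|_\infty)\to\real$ is 1-Lipschitz;
\item[(O2)] every $f\in K$ has essential oscillation at most $1$;
\item[(O3)] the span of $K$ is dense in $L_2(\mu)$.
\end{enumerate}
The system is {\em collinear} if there is $\phi\in K$ such that every element of $K$ is a 1-Lipschitz function of $\phi$.
\end{definition}

By (O1), $K$ is convex and symmetric, and it is closed under maxima, minima and addition of constants. An $mm$-space of diameter at most $1$ gives a system with $K=O(X)$. This system is collinear exactly when the space is: if each $d(x,\cdot)$ is a 1-Lipschitz function of $\phi\in O(X)$, then $\phi$ is an isometric embedding.

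An {\em equivalence} of systems is a surjective linear isometry $U\colon L_2(\mu)\to L_2(\mu')$ with $U1=1$ and $UK=K'$. For $s=\pm1$, let $U_s$ be the equivalence that fixes constants and equals $sU$ on mean-zero functions. We call $U$ {\em spatial} if
\[
U\Phi(f_1,\dots,f_n)=\Phi(Uf_1,\dots,Uf_n)
\]
for all $f_i\in L_2(\mu)$ and all Lipschitz $\Phi$. Since $U$ preserves integrals, a spatial equivalence preserves joint laws.

A bijection between subsets of Hilbert spaces that preserves inner products extends to a linear isometry between their closed spans. Hence, a covariance-preserving bijection between the mean-zero parts of $K$ and $K'$ extends to an equivalence. The goal of this section and the next is the following result.

\begin{theorem} \label{T:system}
If $U$ is an equivalence defined on a non-collinear observable system, then $U_1$ or $U_{-1}$ is spatial.
\end{theorem}

We fix an equivalence $U$ and some conventions. Sets are measurable and taken modulo null sets, and suprema and oscillations of functions are essential. A set $A$ {\em meets} $B$ if $\mu(A\cap B)>0$, and it {\em splits} $B$ if both $A$ and $A^c$ meet $B$. A set is {\em divisible} if it is neither null nor an atom.

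Write $\Delta f=f(x)-f(y)$. Given representatives of $k_1,\dots,k_n\in K$, put $d=\max_j|\Delta k_j|$. A function $\varphi$ with $|\Delta\varphi|\le d$ is a 1-Lipschitz function of $(k_1,\dots,k_n)$, so it belongs to $K$ by McShane's extension theorem \cite{mcshane} and (O1). In the pointwise estimates below, $d$ is always formed in this way from the finitely many functions in the argument that are already known to lie in $K$.

\subsection{Faces and Conditional Expectations}

We use the classical fact that the closed vector sublattices of $L_2(\mu)$ containing $1$ are exactly the spaces $L_2(\mm{G})$, where $\mm{G}$ is a sub-$\sigma$-algebra (cf.\,\cite{douglas}). A {\em kernel} is a subspace of the form $L_2(\mm{G})^\perp$. It is invariant under multiplication by bounded $\mm{G}$-measurable functions. The {\em support} of a subspace is the smallest set outside of which all its elements vanish.

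\begin{lemma} \label{L:kernel}
\begin{enumerate}[\rm (i)]
\item Orthogonal kernels have disjoint supports.
\item If orthogonal projections onto kernels converge strongly to an orthogonal projection $Q$, then the range of $Q$ is a kernel.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $N_i=L_2(\mm{G}_i)^\perp$, $i=1,2$, be orthogonal, and let $\rho_i\in N_i$. Then $\rho_2$ is $\mm{G}_1$-measurable, so $\sigma=\rho_1\one_{\{\rho_2>0\}}$ lies in $N_1\subseteq L_2(\mm{G}_2)$. Hence $|\sigma|$ is orthogonal to $\rho_2$, that is, $\int|\rho_1|\rho_2^+\,d\mu=0$. The same holds for $-\rho_2$, so $\rho_1\rho_2=0$.

(ii) The projection $P=I-Q$ is a limit of conditional expectations, so it preserves positivity and fixes $1$. If $Pf=f$, then $P|f|\ge|f|$, and equality holds because $P$ is a contraction. Thus the range of $P$ is a sublattice.
\end{proof}

For a finite tuple $\ff=(f_i)$ in $K$, define
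\[
K_\ff=\{h\in L_2(\mu) \colon f_i\pm h\in K \text{ for all } i\}\subseteq K.
\]
For a single $f$, the set $K_f$ spans the directions of the face of $K$ generated by $f$. The pointwise form of the condition is $|\Delta f_i|+|\Delta h|\le d$, so the closed set $K_\ff$ satisfies (O1). Its closed span is therefore a sublattice $V_\ff=L_2(\mm{F}_\ff)$. Let $N_\ff=V_\ff^\perp$. These subspaces are defined through linear and Hilbert space operations only, so
\begin{equation} \label{E:face}
UN_\ff=N_{U\ff}.
\end{equation}
The next lemma shows that $U$ also respects the decompositions of these kernels.

\begin{lemma} \label{L:split}
For every $G\in\mm{F}_\ff$, the support $G'$ of $U(\one_GN_\ff)$ belongs to $\mm{F}_{U\ff}$, and $U(\one_GN_\ff)=\one_{G'}N_{U\ff}$.
\end{lemma}

\begin{proof}
First suppose that $G=\{h<0\}$, where $h\in K_\ff$ and $\mu(h=0)=0$. Truncating $h$ and adding constants to the $f_i$, we may assume that $|h|,|f_i|\le1$. Put
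\[
w=h^+,\qquad v=h^-,\qquad g_i=(1-w/3)f_i.
\]
We claim that $\gb=(g_i)$ is a tuple in $K$ with $N_\gb=\one_GN_\ff$. With $\bar w=\max\{w(x),w(y)\}$, the product rule gives
\[
|\Delta g_i|\le(1-\bar w/3)|\Delta f_i|+\tfrac13|\Delta w|.
\]

If $k\in K_\ff$, it follows that $|\Delta g_i|+\frac23|\Delta k|\le d$. Hence $g_i\in K$ and $V_\ff\subseteq V_\gb$.

If $k\in K$ and $|k|\le1$, then $|\Delta(wk)|\le\bar w d+|\Delta w|$. Since $\frac23\le1-\bar w/3$, we get
\[
|\Delta g_i|+\tfrac13|\Delta(wk)|\le(1-\bar w/3)\big(|\Delta f_i|+|\Delta w|\big)+(\bar w/3)\,d\le d.
\]
Thus $wk\in V_\gb$. By (O3), $V_\gb$ contains the space $L_2(G^c)$ of all functions supported in $G^c$.

Now let $k\in K_\gb$ with $|k|\le1$. If $x,y\in G$, then $\Delta g_i=\Delta f_i$, and
\[
|\Delta(vk)|\le|\Delta k|+|\Delta v|\le2(d-|\Delta f_i|).
\]
Otherwise $v$ vanishes at $x$ or at $y$, and $|\Delta(vk)|\le|\Delta v|\le d-|\Delta f_i|$. Hence $vk\in V_\ff$. Dividing by the $\mm{F}_\ff$-measurable function $v$ on $G$, we obtain $\one_GV_\gb\subseteq V_\ff$.

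These three inclusions give $V_\gb=\one_GV_\ff\oplus L_2(G^c)$, which proves the claim. By \eqref{E:face}, $U(\one_GN_\ff)$ is a kernel.

For a general $G\in\mm{F}_\ff$, approximate $\one_{G^c}$ in $L_2$ by multiples of elements of $K_\ff$. Taking sublevel sets at levels in $(1/3,2/3)$ that carry no mass, we see that $G$ is a limit in measure of sets of the special form above. The corresponding projections converge strongly, so $U(\one_GN_\ff)$ is a kernel by Lemma \ref{L:kernel}(ii). The same is true of $U(\one_{G^c}N_\ff)$. These two kernels are orthogonal and their sum is $N_{U\ff}$. By Lemma \ref{L:kernel}(i), the first equals $\one_{G'}N_{U\ff}$. In particular, multiplication by $\one_{G'}$ preserves $N_{U\ff}$. Being self-adjoint, it also preserves $V_{U\ff}$, and so $\one_{G'}\in V_{U\ff}$.
\end{proof}

\subsection{Matched Sets}

Let $N(A)$ be the space of mean-zero functions supported in $A$. It is a kernel, since its orthogonal complement consists of the functions that are constant on $A$. Its support is $A$ if $A$ is divisible, and $N(A)=0$ otherwise.

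\begin{definition}
A set $A\subseteq\Omega$ is {\em matched} if $UN(A)=N(A')$ for some $A'\subseteq\Omega'$. We always take $A'$ to be the support of $UN(A)$.
\end{definition}

Null sets, atoms and $\Omega$ are matched. We do not require that $\mu'(A')=\mu(A)$.

\begin{lemma} \label{L:rules}
\begin{enumerate}[\rm (i)]
\item Countable intersections and countable increasing unions of matched sets are matched.
\item If $A$ and $B$ are matched and $A$ meets $B$, then $A\cup B$ is matched.
\item If $A$ and $B$ are matched and $B\not\subseteq A$, then $A\setminus B$ is matched.
\item Every atom of a $\sigma$-algebra $\mm{F}_\ff$ is matched.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In both systems, $N(\bigcap A_n)=\bigcap N(A_n)$. For an increasing sequence, $N(\bigcup A_n)$ is the closure of $\bigcup N(A_n)$, and the sets $A_n'$ also increase.

(ii), (iii) Both statements are trivial unless $A$ meets $B$ and neither contains the other. In that case both sets are divisible, and the spaces $N(A)$ and $N(B)$ are neither nested nor, by Lemma \ref{L:kernel}(i), orthogonal. Hence $A'$ meets $B'$ and neither contains the other. The identities
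\[
N(A\cup B)=\overline{N(A)+N(B)},\qquad N(A\setminus B)=N(A)\cap N(B)^\perp
\]
then hold in both systems.

(iv) Let $G$ be an atom of $\mm{F}_\ff$, so that $\one_GN_\ff=N(G)$. We may assume that this space is non-zero. Let $G'$ be as in Lemma \ref{L:split}, and let $S\in\mm{F}_{U\ff}$ be a subset of $G'$. By the same lemma for $U^{-1}$, we have $U^{-1}(\one_SN_{U\ff})=\one_EN_\ff$, where $E\in\mm{F}_\ff$ and $E\subseteq G$. Thus $\one_SN_{U\ff}$ is either $0$ or $\one_{G'}N_{U\ff}$. As the latter space has support $G'$, the set $S$ is null or equal to $G'$. So $G'$ is an atom of $\mm{F}_{U\ff}$, and $UN(G)=N(G')$.
\end{proof}

We now produce many matched sets. The model is a space with geodesics, with $u=d(x_0,\cdot)$ and with $g$ of Lipschitz constant less than $1$. The set $\{u\le g\}$ is then star-shaped about $x_0$, and every element of $K_{u\wedge g}$ is constant on it. In an observable system, we replace $d(x_0,\cdot)$ by a limit of distances to shrinking sets. Let $K^\circ=\bigcup_{0<\theta<1}\theta K$.

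\begin{proposition} \label{P:key}
For every non-null set $A$, there is $u\in K$ with the following property. For each $g\in K^\circ$, the set $\{u\le g\}$ is either null or the intersection of a sequence of matched sets, each of which meets $A$.
\end{proposition}

\begin{proof}
{\em Step 1: construction of $u$.} For a non-null set $a$, let $u_a$ be the essential supremum of the family $\{k\in K\colon k\le0\text{ on }a\}$. This family is directed upward and bounded above by $1$, so $u_a\in K$ and $0\le u_a\le1$. Moreover, $u_a=0$ on $a$, $u_b\ge u_a$ if $b\subseteq a$, and
\begin{equation} \label{E:dist}
k\le\sup_a k+u_a \qquad (k\in K).
\end{equation}
Choose non-null sets $A=a_0\supseteq a_1\supseteq\cdots$ such that
\begin{equation} \label{E:almost}
\int u_b\,d\mu\le\int u_{a_n}\,d\mu+\frac1n \quad\text{for all non-null } b\subseteq a_{n-1}.
\end{equation}
Let $u\in K$ be the increasing limit of the functions $u_{a_n}$.

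\smallskip
{\em Step 2: an oscillation bound.} Suppose that $0\le g\in\theta K$, where $\theta<1$, and that $B=\{u\le g\}$ is non-null. Fix $n$ and put
\[
a=a_n,\qquad C=\{u_a\le g\}\supseteq B\cup a,\qquad f=u_a\wedge g,\qquad \delta_n=\frac{2}{n\mu(B)}.
\]
We claim that each $h\in K_f$ has oscillation at most $\delta_n$ on $C$. Note that $f=0$ on $a$ and $f=u_a$ on $C$. For a non-null $b\subseteq a$, inequality \eqref{E:dist} for the set $b$ and the functions $f\pm h$ gives
\begin{equation} \label{E:osc}
\inf_b h-(u_b-u_a)\le h\le\sup_b h+(u_b-u_a)\quad\text{on } C.
\end{equation}
Let $\bar h$ be the average of $h$ over $C$. Averaging \eqref{E:osc} and using \eqref{E:almost}, we get
\[
\inf_b h-\delta_n/2\le\bar h\le\sup_b h+\delta_n/2.
\]
As $b$ is arbitrary, $|h-\bar h|\le\delta_n/2$ on $a$. By \eqref{E:osc} with $b=a$, the same bound holds on $C$.

\smallskip
{\em Step 3: passing to smaller faces.} Let $c=(1-\theta)/2$ and $p=c(u_a-g)^+$. The function $f+p$ is a convex combination of $f$ and $u_a$, and
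\[
f-p=u_a\wedge\big((1+c)g-cu_a\big).
\]
Since $(1+c)\theta+c\le1$, both lie in $K$. Hence $p\in K_f$.

The image of $K_f$ in $L_2(C)/\real$ is convex and weakly compact, because it is also the image of the mean-zero part of $K_f$. By the Krein--Milman theorem, some $e\in K_f$ is mapped to an extreme point of it. By Step 2, we may add a constant so that $0\le e\le\delta_n$ on $C$. Define
\[
\tilde e=e^+\wedge(\delta_n-p)^+,\qquad w=(p-\delta_n)^+,\qquad \ff=(f+\tilde e,\,f-\tilde e).
\]
The functions $\tilde e$ and $\tilde e\pm w$ are continuous piecewise affine functions of $(e,p)$, with pieces $0$, $e$ and $\pm(\delta_n-p)$. They belong to $K_f$ by (O1). Since
\[
K_\ff=\{h\colon\tilde e\pm h\in K_f\},
\]
we have $w\in K_\ff$. On $C$ we have $\tilde e=e$, so extremality forces every element of $K_\ff$ to be constant on $C$. Thus no set of $\mm{F}_\ff$ splits $C$, and the smallest set $G_n\in\mm{F}_\ff$ containing $C$ is an atom of $\mm{F}_\ff$. It is matched by Lemma \ref{L:rules}(iv), and it meets $A$ because it contains $a_n$. As $w=0$ on $C$,
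\[
B\subseteq G_n\subseteq\{w=0\}=\{u_{a_n}\le g+\delta_n/c\}.
\]
Letting $n\to\infty$ gives $\bigcap_nG_n=B$.

\smallskip
{\em Step 4: general $g$.} We have $\{u\le g^+\}=\{u\le g\}\cup Z$, where $Z=\{u=0\}$. It is enough to show that $Z\subseteq\{u\le g\}$ when both sets are non-null. Apply Step 2 to the zero function in place of $g$. Then $f=0$ and $K_f=K$, so the oscillation of any element of $K$ on $Z\cup a_n$ tends to $0$. In particular, $g$ equals a constant $\gamma$ on $Z$, and \eqref{E:dist} gives $g\le\gamma+u$. Since $\{u\le g\}$ is non-null, $\gamma\ge0$, as required.
\end{proof}

\begin{corollary} \label{C:split}
The matched sets generate $\mm{F}$. If $A$ is non-null and $E$ is divisible, then some matched set meets $A$ and splits $E$.
\end{corollary}

\begin{proof}
Let $u$ be given by Proposition \ref{P:key}. The sets $\{u\le g\}$, $g\in K^\circ$, are matched. Since $K^\circ$ is invariant under addition of constants, all functions $u-g$ are measurable for the $\sigma$-algebra that these sets generate. By (O3), this $\sigma$-algebra is $\mm{F}$. The sets that do not split $E$ form a proper sub-$\sigma$-algebra, so some $B=\{u\le g\}$ splits $E$. Write $B=\bigcap G_n$ as in the proposition. Some $G_n$ does not contain $E$, and this set has the required properties.
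\end{proof}

%---------------------------

\section{The Reconstruction Theorem} \label{S:rigid}

\subsection{Matched Partitions}

\begin{lemma} \label{L:complement}
The complement of a matched set is a disjoint union of at most two matched sets.
\end{lemma}

\begin{proof}
Let $A$ be matched, with $0<\mu(A)<1$. We first show that $A^c$ contains a non-null matched set. If $A$ is divisible, take a matched set $G$ that meets $A^c$ and splits $A$. Then $G\setminus A$ is matched by Lemma \ref{L:rules}(iii). If $A^c$ is an atom, it is itself matched. If $A$ is an atom and $A^c$ is divisible, take a matched set $G$ that meets $A$ and splits $A^c$. Then $G$ is divisible and $A\subseteq G\ne\Omega$, so the first case applies to $G$.

Call the maximal non-null matched subsets of $A^c$ its {\em components}. By Lemma \ref{L:rules}(i) and (ii), they are pairwise disjoint, and each non-null matched subset of $A^c$ lies in one of them.

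We claim that $A\cup C$ is matched for each component $C$. Let $M$ be the smallest matched set containing $A\cup C$, which exists by Lemma \ref{L:rules}(i). Suppose that $E=M\setminus(A\cup C)$ is non-null. Take a matched set $G$ that meets $C$ and splits $A\cup E$. Replacing it by $G\cup C$, we may assume that $G\supseteq C$. If $G$ meets $A$, then $G\cup A$ is matched and so contains $M$, whence $G\supseteq E$. It follows that $G$ meets $E$ in any case, and that $A\not\subseteq G$. But then $G\setminus A$ is a matched subset of $A^c$ strictly larger than $C$. This contradiction proves the claim.

If there were three components, the set
\[
C_1\cup C_2=(A\cup C_1\cup C_2)\setminus(A\cup C_3)
\]
would be matched, contrary to maximality. So there are at most two. The union of $A$ and the components is matched, and its complement contains no non-null matched set. By the first paragraph, this union is $\Omega$.
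\end{proof}

A {\em matched partition} is a finite partition $\Pi$ of $\Omega$ into non-null matched sets, called cells. By Lemmas \ref{L:rules}(i) and \ref{L:complement}, matched partitions are directed under refinement, and any finitely many matched sets are unions of cells of one such partition. Let $V_\Pi$ be the space of functions that are constant on each cell. By Corollary \ref{C:split}, the union of the spaces $V_\Pi$ is dense in $L_2(\mu)$.

We call a collection of cells matched if its union is matched. Let $\Gamma_\Pi$ be the graph whose vertices are the cells and whose edges are the matched pairs. Every connected collection of cells is matched.

\begin{lemma} \label{L:graph}
The graph $\Gamma_\Pi$ is a path or a complete graph. If it is a path, the matched collections of cells are exactly its intervals.
\end{lemma}

\begin{proof}
By Lemma \ref{L:rules}(ii), the cells met by a matched set form a matched collection. To prove that $\Gamma_\Pi$ is connected, divide the cells into two non-empty classes. Let $J$ be a smallest matched collection that contains cells of both classes. We must show that $|J|=2$. Otherwise, $J$ contains at least two cells of, say, the first class. Let $E$ be the union of the cells of $J$ in that class, and let $A\in J$ be a cell of the second class. Take a matched set $G$ that meets $A$ and splits $E$. Intersecting it with the union of $J$, we may assume that it lies in this union. By minimality, $G$ meets every cell of $J$. Some cell $B\subseteq E$ is not contained in $G$. Then $G\setminus B$ is matched, and it meets exactly the cells of $J\setminus\{B\}$. This contradicts minimality.

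If a vertex $0$ has distinct neighbors $1,2,3$, then $\{1,2\}=\{0,1,2\}\setminus\{0,3\}$ is matched. So the neighbors of a vertex of degree at least three are pairwise adjacent. If $1,\dots,r$ is a cycle, then $\{1,3\}=\{1,2,3\}\cap\{3,\dots,r,1\}$ is matched. Hence, if $\Gamma_\Pi$ is not a path, it contains a triangle. Take a maximal clique containing this triangle. An edge leaving the clique would start at a vertex of degree at least three, and its other end could be added to the clique. By connectedness, $\Gamma_\Pi$ is complete.

Finally, suppose that $\Gamma_\Pi$ is a path. Let $i<j$ be consecutive members of a matched collection. Intersecting the collection with the interval $[i,j]$ shows that $\{i,j\}$ is an edge, so $j=i+1$.
\end{proof}

\begin{lemma} \label{L:complete}
Suppose that $\Gamma_\Pi$ is complete and has $n\ge3$ vertices. Then, for some $s=\pm1$, the map $U_s$ sends the indicators of the cells of $\Pi$ to the indicators of the cells of a partition of $\Omega'$.
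\end{lemma}

\begin{proof}
Let $A_1,\dots,A_n$ be the cells. The space $UV_\Pi=\bigcap_iN(A_i')^\perp$ is an $n$-dimensional sublattice containing $1$, so it equals $V_{\Pi'}$ for a partition $\Pi'$ with $n$ cells. Let $m_i=\mu(A_i)$ and $\chi_i=\one_{A_i}/m_i$, and define $m_i'$ and $\chi_i'$ from $\Pi'$ in the same way.

Merging two cells of $\Pi$ gives another matched partition. The partition of $\Omega'$ that corresponds to it is obtained by merging two cells of $\Pi'$. Taking orthogonal complements in $V_\Pi$ and $V_{\Pi'}$, we see that each $U(\chi_i-\chi_j)$, $i\ne j$, is a non-zero multiple of a difference of two of the $\chi'_l$.

The vectors $U(\chi_1-\chi_j)$, $2\le j\le n$, are linearly independent, and each involves a pair of indices. Their differences also involve only two indices. Hence any two of these pairs share exactly one index, at which the coefficients agree. A family of pairwise intersecting pairs either has a common element or consists of the three sides of a triangle. Linear independence excludes the triangle. After relabeling, there is therefore $s\ne0$ such that
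\[
U(\chi_i-\chi_j)=s(\chi_i'-\chi_j')\quad\text{for all } i,j.
\]
For distinct $i,j,l$, we have $\langle\chi_i-\chi_j,\chi_i-\chi_l\rangle=1/m_i$. Thus $m_i'=s^2m_i$, and summing over $i$ gives $s^2=1$. Finally, $\chi_i-1=\sum_jm_j(\chi_i-\chi_j)$, so $U_s\chi_i=\chi_i'$.
\end{proof}

\subsection{Proof of Reconstruction}

\begin{proof}[\bf Proof of Theorem \ref{T:system}]
Suppose first that some $\Gamma_\Pi$ contains a triangle. The three pairwise unions of three disjoint non-empty intervals cannot all be intervals. By Lemma \ref{L:graph}, every matched refinement of $\Pi$ then has a complete graph, and Lemma \ref{L:complete} applies to it. One of the two signs $s$ occurs for a cofinal family of partitions. On each of the corresponding spaces of step functions, $U_s$ commutes with composition with Lipschitz functions of several variables. These spaces are directed and have dense union, so $U_s$ is spatial.

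Now suppose that every $\Gamma_\Pi$ is a path. We show that the system is collinear. This is clear if $\Omega$ is an atom, so assume that it is divisible. Call $A$ an {\em end} if $A$ and $A^c$ are both non-null and matched. In any matched partition refining $\{A,A^c\}$, an end is an initial or a final interval of the path. Hence the matched sets containing a given end are totally ordered by inclusion, and so are the ends contained in it.

Ends exist: take an extreme cell of a partition with at least two cells. In the same way, every divisible end contains a smaller end. Consider the ends inside a fixed end. If their measures are bounded away from zero, there is a smallest one by Lemma \ref{L:rules}(i), and it is an atom. Otherwise, there are ends $A_1\supseteq A_2\supseteq\cdots$ with $\mu(A_n)\to0$.

Let $A$ be any end, and let $u$ be given for $A$ by Proposition \ref{P:key}. Put $W=\Omega$ if $A$ is an atom, and $W=A^c$ otherwise. By Lemma \ref{L:rules}, the sets $A\cup\{u\le g\}$, $g\in K^\circ$, are matched, so they are totally ordered. If $A$ is an atom, each non-null set $\{u\le g\}$ already contains $A$. In both cases, the sets $W\cap\{u\le g\}$ are totally ordered. We claim that every $k\in K$ satisfies
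\begin{equation} \label{E:dominate}
|\Delta k|\le|\Delta u| \quad\text{on } W, \text{ outside a null set}.
\end{equation}
Discard a null set so that the countably many sets $W\cap\{u\le qk+r\}$, with $q,r$ rational and $|q|<1$, are nested pointwise. If \eqref{E:dominate} failed at $(x,y)$, we could choose $q$ with $q\,\Delta k>|\Delta u|$. Then $u-qk$ would be smaller at $x$ than at $y$, while $u+qk$ would be smaller at $y$ than at $x$. This would give two sets that are not nested, and the claim follows.

If some end is an atom, \eqref{E:dominate} shows that the system is collinear. Otherwise, let $u_n$ correspond to $A_n$. Applying \eqref{E:dominate} twice gives $|\Delta u_{n+1}|=|\Delta u_n|$ on $A_n^c$, so $u_{n+1}=\pm u_n+\text{const}$ there. After changing signs and adding constants, $u_{n+1}=u_n$ on $A_n^c$ for all $n$. The functions $u_n$ then converge boundedly to some $\phi\in K$. Each $k\in K$ satisfies $|\Delta k|\le|\Delta\phi|$ outside a null set, so the system is collinear.
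\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:main}]
Rescale both metrics by the same factor so that the diameters are at most $1$, and extend $T$ to an equivalence $U$. By Theorem \ref{T:system}, some $U_s$ is spatial. It therefore preserves sup norms and products of Lipschitz functions, and it extends to a unital algebra isomorphism $C(X)\to C(X')$. Such a map has the form $f\mapsto f\circ\tau$ for a homeomorphism $\tau\colon X'\to X$. Since $U_s$ preserves integrals, $\tau$ preserves measure. Since $U_sO(X)=O(X')$ and $d(x,y)=\sup_{f\in O(X)}|f(x)-f(y)|$, it is an isometry.
\end{proof}

%---------------------------

\section{Data on the Line} \label{S:line}

We use the uniqueness theorem for generating measures of zonoids \cite[Section 3.5]{schneider}: a finite even measure $\zeta$ on the unit sphere of $\real^n$ is determined by the function
\[
\rho\mapsto\int|\langle z,\rho\rangle|\,d\zeta(z).
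\]
The same is true in a separable Hilbert space. Indeed, let $\Psi$ be the 1-homogeneous extension of a bounded, continuous, even function on the sphere, and let $P_n$ be finite-rank orthogonal projections increasing to the identity. The finite-dimensional theorem determines $\int\Psi(P_nz)\,d\zeta(z)$, and these integrals converge to $\int\Psi\,d\zeta$.

\begin{proof}[\bf Proof of Theorem \ref{T:line}]
The case of a point mass is trivial, so we exclude it. Let $J=\{t\colon0<F(t)<1\}$. For $t\in J$, let $y_t=\one_{(t,\infty)}-(1-F(t))\in L_2(m)$. A Lipschitz function on $\real$ is the integral of its derivative, so
\begin{equation} \label{E:zonoid}
\cobs{m}=\Big\{\int_J\alpha(t)\,y_t\,dt\colon \|\alpha\|_\infty\le1\Big\},
\qquad \langle y_r,y_t\rangle=F(r)(1-F(t))\quad(r\le t).
\end{equation}
Let $y^\lambda_t$ be the corresponding functions for $m_\lambda$. By \eqref{E:flow},
\[
\omega\cdot(F_\lambda\circ H)=\sqrt\lambda\,F \qquad\text{and}\qquad \omega\cdot(1-F_\lambda\circ H)=(1-F)/\sqrt\lambda .
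\]
Therefore
\begin{equation} \label{E:gram}
\big\langle\omega(r)y^\lambda_{H(r)},\,\omega(t)y^\lambda_{H(t)}\big\rangle=\langle y_r,y_t\rangle.
\end{equation}
Since $H'=\omega$, the assignment
\[
\int_J\alpha(t)\,y_t\,dt\ \longmapsto\ \int_J\alpha(t)\,y^\lambda_{H(t)}\,\omega(t)\,dt
\]
is a well-defined covariance equivalence from $m$ to $m_\lambda$.

Conversely, a space that is covariance equivalent to $m$ is collinear, by Theorem \ref{T:main} applied to the inverse equivalence. So it is given by a measure $m'$ on $\real$. Put $z_t=y_t/\|y_t\|$ and $\ell=\log\big(F/(1-F)\big)$. Then
\begin{equation} \label{E:ou}
\langle z_r,z_t\rangle=e^{-|\ell(r)-\ell(t)|/2}.
\end{equation}
This is the classical change of variables that turns the Brownian bridge into a stationary Ornstein--Uhlenbeck process. Let $\kappa$ be the push-forward of the finite measure $\|y_t\|\,dt$ on $J$ under $\ell$, and let $\zeta$ be the symmetrization of its push-forward under $t\mapsto z_t$. Define $\kappa'$ and $\zeta'$ from $m'$ in the same way. By \eqref{E:zonoid},
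\[
\sup_{f\in\cobs{m}}\langle f,\rho\rangle=\int|\langle z,\rho\rangle|\,d\zeta(z).
\]
Hence the linear isometry that extends the equivalence carries $\zeta$ to $\zeta'$.

By \eqref{E:ou}, the map $\ell(t)\mapsto\pm z_t$, extended by continuity, identifies $\kappa$ with $\zeta$ modulo sign. Under this identification, the distance on the support of $\kappa$ becomes $-2\log|\langle\cdot,\cdot\rangle|$. Thus an isometry between the supports carries $\kappa$ to $\kappa'$, and it extends to an isometry of $\real$. Reflecting $m'$ reflects $\kappa'$ about $0$, so we may assume that $\kappa'$ is the translate of $\kappa$ by $\log\lambda$, for some $\lambda>0$. By \eqref{E:flow} and \eqref{E:gram}, this translate is also the measure associated with $m_\lambda$.

The measure $\kappa$ determines the push-forward of Lebesgue measure on $J$ under $F$. That push-forward is the Stieltjes measure on $(0,1)$ of the quantile function of $m$. So $\kappa$ determines $m$ up to translation, and we conclude that $m'$ is a translate of $m_\lambda$.

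Finally, the measures $\kappa$ associated with isomorphic spaces are equal or are reflections of each other about $0$. Distinct translations give distinct translates of a finite non-zero measure. This proves the last assertion.
\end{proof}

%---------------------------

\section{Inverse Stability Theorems} \label{S:stab}

A {\em correspondence} $R\subseteq\cobs{\mu}\times\cobs{\mu'}$ is a relation that projects onto both factors. Its {\em covariance distortion} is
\[
cdis(R)=\sup_{(f,f'),(g,g')\in R}|\Sigma_\mu(f,g)-\Sigma_{\mu'}(f',g')|,
\]
and we set $d_\Sigma(\mm{X},\mm{X}')=\inf_R cdis(R)$. In \cite{kmo}, covariances are compared with a functional Gromov--Hausdorff distance $d_{GH}(\Sigma_{2,\mu},\Sigma_{2,\mu'})$. We show in Appendix \ref{A:gh} that, for spaces of diameter at most $1$,
\begin{equation} \label{E:compare}
d_{GH}\le d_\Sigma^{1/2}\qquad\text{and}\qquad d_\Sigma\le C\,d_{GH}^{1/4},
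\end{equation}
with an absolute constant $C$. So the results below apply to either distance.

\subsection{Dimension-Free Stability}

We measure the failure of collinearity by
\[
\beta(\mm{X})=\inf_{\phi\in O(X)}\ \sup_{f\in O(X)}\ \inf_{\psi}\|f-\psi\circ\phi\|_{2,\mu},
\]
where $\psi$ ranges over the 1-Lipschitz functions on $\real$. By the Arzel\`a--Ascoli theorem, $\beta(\mm{X})=0$ exactly when $\mm{X}$ is collinear. Below, $w_1$ is the Wasserstein distance on $(\real^k,\|\cdot\|_\infty)$.

\begin{theorem} \label{T:uniform}
For every $\epsilon>0$ and $k\ge1$, there is $\delta=\delta(\epsilon,k)>0$ with the following property. Let $\mm{X}$ and $\mm{X}'$ be any $mm$-spaces of diameter at most $1$ with $\beta(\mm{X})\ge\epsilon$, and let $R$ be a correspondence with $cdis(R)\le\delta$. Then there is a sign $s$ such that
\[
w_1\big((f_1,\dots,f_k)_\sharp\mu,\ (sf_1',\dots,sf_k')_\sharp\mu'\big)\le\epsilon
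\]
for all $(f_1,f_1'),\dots,(f_k,f_k')\in R$.
\end{theorem}

\begin{proof}
Otherwise, there are counterexamples $(\mm{X}_n,\mm{X}_n',R_n)$ with $cdis(R_n)\to0$. Fix a non-principal ultrafilter $\mm{U}$ on the positive integers. Let $\Omega$ be the Stone--\v{C}ech compactification of the disjoint union of the $X_n$. The continuous functions on $\Omega$ are the uniformly bounded sequences $(f_n)$ with $f_n\in C(X_n)$. The functional $\lim_{\mm{U}}\int f_n\,d\mu_n$ defines a probability measure $\mu$ on $\Omega$.

Let $K\subseteq L_2(\mu)$ consist of the classes $[f_n]$ of uniformly bounded sequences of observables, and restrict $\mu$ to the $\sigma$-algebra generated by $K$. Properties (O1) and (O2) are inherited from the $X_n$. Property (O3) holds because the closed span of $K$ is a sublattice containing $1$. The mean-zero part of $K$ is the metric ultraproduct of the spaces $(\cobs{\mu_n},\|\cdot\|_2)$, so it is complete, and $K$ is closed. Thus we have an observable system.

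This system is not collinear. Indeed, given $\phi=[\phi_n]$, choose $f_n\in\cobs{\mu_n}$ at distance at least $\epsilon/2$ from all functions $\psi\circ\phi_n$. Then $[f_n]$ is not a 1-Lipschitz function of $\phi$.

Construct $K'$ from the $\mm{X}_n'$ in the same way. The pairs $([f_n],[f_n'])$ with $(f_n,f_n')\in R_n$ form a correspondence between the mean-zero parts of $K$ and $K'$. It preserves inner products exactly, so it is the graph of a bijection, which extends to an equivalence $U$. By Theorem \ref{T:system}, $U_s$ is spatial for some $s$. For this sign and each $n$, choose $k$ pairs in $R_n$ that violate the conclusion. Since $U_s$ preserves joint laws, the two resulting sequences of measures on $[-1,1]^k$ have the same weak limit along $\mm{U}$. Their $w_1$-distance then tends to $0$ along $\mm{U}$, a contradiction.
\end{proof}

\subsection{Covariance and Concentration}

Given a coupling $\pi$ of $\mu$ and $\mu'$, regard $\cobs{\mu}$ and $\cobs{\mu'}$ as subsets of $L_2(\pi)$. Let $d_{obs}(\mm{X},\mm{X}')$ be the infimum over $\pi$ of their Hausdorff distance. Gromov's observable distance is defined in the same way, using all observables and the Ky Fan metric of convergence in measure. It is a metric on isomorphism classes, and convergence in it is called {\em concentration} \cite{gromov}, \cite[Chapter 5]{shioya}. For uniformly bounded functions, convergence in measure agrees with $L_2$ convergence, and centering is a contraction of $L_2$. Hence, under a uniform diameter bound, concentration is the same as convergence in $d_{obs}$.

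We write $d_{KS,2}$ for Sturm's $L_2$ transportation distance \cite{sturm}. It is the infimum of the Wasserstein distance $w_2(\mu,\mu')$ over isometric embeddings of the two spaces in a common metric space.

\begin{theorem} \label{T:conc}
Let $\mm{X}$ be a non-collinear $mm$-space, and let $\mm{X}_n$ be $mm$-spaces of uniformly bounded diameter. The following are equivalent:
\begin{enumerate}[\rm (i)]
\item $d_{GH}(\Sigma_{2,\mu_n},\Sigma_{2,\mu})\to0$;
\item $\mm{X}_n$ concentrates to $\mm{X}$.
\end{enumerate}
If the $X_n$ are uniformly totally bounded, these conditions are also equivalent to $d_{KS,2}(\mm{X}_n,\mm{X})\to0$.
\end{theorem}

\begin{proof}
We may assume that all diameters are at most $1$. By \eqref{E:compare}, (i) means that $d_\Sigma(\mm{X},\mm{X}_n)\to0$. If the Hausdorff distance in $L_2(\pi)$ is less than $\eta$, then the pairs at distance less than $\eta$ form a correspondence with $cdis\le2\eta$. So (ii) implies (i).

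Assume (i), and choose correspondences $R_n\subseteq\cobs{\mu}\times\cobs{\mu_n}$ with $\delta_n=cdis(R_n)\to0$. Fix $0<\epsilon<\beta(\mm{X})$ and a finite $\epsilon$-net $f_1,\dots,f_k$ of $\cobs{\mu}$ in $L_2(\mu)$. Choose $(f_i,f_i^n)\in R_n$. For large $n$, Theorem \ref{T:uniform} and the gluing lemma for couplings give a sign $s_n$ and a coupling $\pi_n$ of $\mu$ and $\mu_n$ such that
\[
\int\max_i|f_i-s_nf_i^n|\,d\pi_n\le\epsilon.
\]
The integrand is at most $2$, so $\|f_i-s_nf_i^n\|_{2,\pi_n}\le\sqrt{2\epsilon}$. Given $(f,f')\in R_n$, choose $i$ with $\|f-f_i\|_2\le\epsilon$. Then $\|f'-f_i^n\|_2^2\le\epsilon^2+4\delta_n$, and so
\[
\|f-s_nf'\|_{2,\pi_n}\le\epsilon+\sqrt{2\epsilon}+\sqrt{\epsilon^2+4\delta_n}.
\]
Since $\cobs{\mu_n}$ is symmetric, the right-hand side bounds $d_{obs}(\mm{X},\mm{X}_n)$. This proves (ii).

Convergence in $d_{KS,2}$ implies (ii), as one sees by extending observables to a common metric space. Conversely, assume (ii) and uniform total boundedness. By Gromov's compactness theorem, any subsequence has a further subsequence that embeds isometrically in one compact space, in which the measures converge in $w_2$. This subsequence converges in $d_{KS,2}$ to some $mm$-space, and hence concentrates to it. By (ii), that space is isomorphic to $\mm{X}$.
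\end{proof}

By Theorem \ref{T:line}, the implication from (i) to (ii) fails at every collinear space with more than one point.

We end with a consequence for POA. Recall from \cite{kmo} that a $j$th principal observable $\phi_j$ maximizes the variance among the elements of $\cobs{\mu}$ orthogonal to $\phi_1,\dots,\phi_{j-1}$. The map $(\phi_1,\dots,\phi_k)$ is a $k$-dimensional POA embedding.

\begin{corollary}
Suppose that the equivalent conditions {\rm (i)} and {\rm (ii)} of Theorem \ref{T:conc} hold and that all the spaces have more than $k$ points. Choose any $k$-dimensional POA embeddings $(\phi_1^n,\dots,\phi_k^n)$ of the $\mm{X}_n$. Then every weak limit point of their laws is the law of a POA embedding of $\mm{X}$.
\end{corollary}

\begin{proof}
Take couplings $\pi_n$ for which the Hausdorff distances tend to $0$. Since $\cobs{\mu}$ is compact, any subsequence has a further subsequence along which $\|\phi_i^n-\phi_i\|_{2,\pi_n}\to0$, for some pairwise orthogonal $\phi_i\in\cobs{\mu}$. Suppose inductively that $\phi_1,\dots,\phi_{j-1}$ are principal observables. They are non-zero because $X$ has more than $k$ points. Let $f\in\cobs{\mu}$ be orthogonal to them, and approximate it in $L_2(\pi_n)$ by $f_n\in\cobs{\mu_n}$. The coefficients $c_i^n=\langle f_n,\phi_i^n\rangle/\|\phi_i^n\|_2^2$, $i<j$, tend to $0$. The function
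\[
\frac{f_n-\sum_{i<j}c_i^n\phi_i^n}{1+\sum_{i<j}|c_i^n|}
\]
is a centered observable orthogonal to $\phi_1^n,\dots,\phi_{j-1}^n$, so its norm is at most $\|\phi_j^n\|_2$. In the limit, $\|f\|_2\le\|\phi_j\|_2$.
\end{proof}

%---------------------------

\section{Summary and Discussion} \label{S:summary}

\paragraph{Summary.} We classified compact $mm$-spaces up to equivalence of their observable covariances. The covariance is a complete invariant of non-collinear spaces, and its only symmetries are those of the space together with a change of sign. On the line, it forgets exactly one real parameter. Under a diameter bound and away from the line, it controls the joint laws of observables uniformly over all spaces, and its convergence is equivalent to concentration.

\paragraph{Perspectives.} The modulus $\delta(\epsilon,k)$ in Theorem \ref{T:uniform} comes from a compactness argument and is not explicit. We do not know whether it can be taken polynomial in $\epsilon$. Theorem \ref{T:system} does not use compactness and applies to bounded Polish $mm$-spaces as well. Boundedness, however, is used in \eqref{E:almost}, and our argument does not cover general extended $mm$-spaces such as those in \cite{gsv}. Finally, our results concern the full covariance. It remains to be understood how much is retained by the sequence of principal variances alone.

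%---------------------------

\begin{thebibliography}{99}

\bibitem{afgz} M.~Alexander, M.~Fradelizi, L.~C.~Garc\'ia-Lirola, and A.~Zvavitch. Geometry and volume product of finite dimensional Lipschitz-free spaces. {\em J. Funct. Anal.}, 280, 2021.

\bibitem{chm} M.~Chein, M.~Habib, and M.~C.~Maurer. Partitive hypergraphs. {\em Discrete Math.}, 37:35--50, 1981.

\bibitem{cdt} M.~C\'uth, M.~Doucha, and T.~Titkos. Isometries of Lipschitz-free Banach spaces. arXiv:2402.08266, 2024.

\bibitem{smmn} E.~L.~dos Santos, L.~V.~Mauri, W.~Mio, and T.~Needham. The observable Wasserstein distance. arXiv:2605.09916, 2026.

\bibitem{douglas} R.~G.~Douglas. Contractive projections on an $L_1$ space. {\em Pacific J. Math.}, 15:443--462, 1965.

\bibitem{gsv} N.~Gigli, K.~Suzuki, and S.~Vincini. Pyramids and extended metric measure spaces. arXiv:2607.26626, 2026.

\bibitem{gromov} M.~Gromov. {\em Metric Structures for Riemannian and Non-Riemannian Spaces}. Birkh\"auser, 1999.

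\bibitem{hss} T.~Hanika, F.~M.~Schneider, and G.~Stumme. Intrinsic dimension of geometric data sets. {\em Tohoku Math. J.}, 74:23--52, 2022.

\bibitem{kmo} E.~Karacam, W.~Mio, and O.~B.~Okutan. Observable covariance and principal observable analysis for data on metric spaces. arXiv:2506.04003, 2025.

\bibitem{kloeckner} B.~Kloeckner. A geometric study of Wasserstein spaces: Euclidean spaces. {\em Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 9:297--323, 2010.

\bibitem{lamperti} J.~Lamperti. On the isometries of certain function-spaces. {\em Pacific J. Math.}, 8:459--466, 1958.

\bibitem{mcshane} E.~J.~McShane. Extension of range of functions. {\em Bull. Amer. Math. Soc.}, 40:837--842, 1934.

\bibitem{mn} F.~M\'emoli and T.~Needham. Distance distributions and inverse problems for metric measure spaces. {\em Stud. Appl. Math.}, 149:943--1001, 2022.

\bibitem{schneider} R.~Schneider. {\em Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

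\bibitem{shioya} T.~Shioya. {\em Metric Measure Geometry}. European Mathematical Society, 2016.

\bibitem{sturm} K.-T.~Sturm. On the geometry of metric measure spaces. I. {\em Acta Math.}, 196:65--131, 2006.

\bibitem{weaver} N.~Weaver. {\em Lipschitz Algebras}. World Scientific, second edition, 2018.

\bibitem{whitney} H.~Whitney. Congruent graphs and the connectivity of graphs. {\em Amer. J. Math.}, 54:150--168, 1932.

\end{thebibliography}

%---------------------------

\appendix
\section{Appendix}

\subsection{Comparison of Distances Between Covariances} \label{A:gh}

Equip $\cobs{\mu}\times\cobs{\mu}$ with the metric induced by $\|(f,g)\|=\max\{\|f\|_2,\|g\|_2\}$. The distance $d_{GH}(\Sigma_{2,\mu},\Sigma_{2,\mu'})$ of \cite[Section 6]{kmo} is the infimum of the numbers $\eta$ for which some correspondence $S$ between $\cobs{\mu}\times\cobs{\mu}$ and $\cobs{\mu'}\times\cobs{\mu'}$ changes distances by at most $2\eta$ and values of the covariance by at most $\eta$.

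\begin{proof}[Proof of \eqref{E:compare}]
All centered observables have $L_2$ norm at most $1/2$, so both distances are at most $1/2$. If $cdis(R)=\delta$, then $R$ changes squared distances by at most $4\delta$, and hence distances by at most $2\sqrt\delta$. The product correspondence $R\times R$ gives the first inequality.

For the second, take $S$ as above with $\eta\le1$. All implied constants below are absolute. Let $\sigma=\max_{f\in\cobs{\mu}}\|f\|_2$. For $z\in\cobs{\mu}\times\cobs{\mu}$, let $r(z)$ be the largest distance from $z$ to a point of that space. By symmetry of $\cobs{\mu}$ and the parallelogram law,
\[
r(z)^2\ge\|z\|^2+\sigma^2,\qquad r(0)=\sigma.
\]
The same holds for $\mm{X}'$. The values of $r$ at related points differ by at most $2\eta$, so $|\sigma-\sigma'|\le2\eta$. If $0$ is related to $z'$, then $\|z'\|^2+\sigma'^2\le(\sigma'+4\eta)^2$, whence $\|z'\|=O(\eta^{1/2})$. Consequently, the norms of any two related points differ by $O(\eta^{1/2})$. If $(f,f)$ is related to $(f',g')$, it follows that
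\[
\|f'-g'\|_2^2\le2\|(f',g')\|^2-2\Sigma_{\mu'}(f',g')=O(\eta^{1/2}).
\]
The same estimate holds with the two spaces interchanged.

Let $R$ consist of the pairs $(f,f')$ for which some $(f,g)$ is related to some $(f',g')$ with $f=g$ or $f'=g'$. This is a correspondence. For each such pair, $(f,f)$ and $(f',f')$ lie within $O(\eta^{1/4})$ of points related by $S$. Thus $R$ changes norms and distances, and therefore inner products, by $O(\eta^{1/4})$.
\end{proof}

\end{document}
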